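# Limits of Performative Robust Control without Aligned Worst-Case Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in a system depends on the control, one can alternate between calibrating a confidence set and solving a robust control problem. Zhang, Ratliff and Dong proved that this iteration converges if the dependence is weak and the worst-case noises align. We study how far the guarantee extends without alignment. First, consider any nonconstant, convexly parametrized family of convex bodies as confidence sets. A positive sensitivity threshold valid for all normalized convex quadratic losses exists if and only if the sets are concentric dilations of one ellipsoid, with Lipschitz radius. We compute the threshold exactly. Second, for the original stagewise balls, changing the algorithm does not help. For every large horizon $T$ divisible by three, we construct one time-varying linear-quadratic system on which approximating a stable control takes $e^{\Omega(T)}$ deployments, for some Gaussian noise law of arbitrarily small sensitivity. This bound applies at a constant fraction of an error that the original iteration reaches in doubly logarithmic time.

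## I. Introduction

A robust controller needs a set that contains the disturbance. If the disturbance depends on the control, each new controller calls for a new set. In [1], Zhang, Ratliff and Dong alternate between the two tasks, in a method called iterative refinement of performative control (IRPC). Suppose the loss is $\lambda$-strongly convex and $\beta$-smooth, and the noise quantile at time $t$ is $\epsilon_t$-Lipschitz in the control. They prove that the ideal iteration contracts when

$$\alpha:=\frac{\beta}{\lambda}\Big(\sum_t\epsilon_t^2\Big)^{1/2}<1,$$

provided that the worst-case noises *align*. This means that, for each fixed control, the worst disturbances in any two confidence sets can be chosen to point in the same direction.

Alignment is restrictive, and one would like to exchange it for a smaller bound on $\alpha$. There appear to be two ways to do so. One could change the shape of the confidence sets, since [1] points out that any score function gives valid coverage. One could also change the algorithm. We determine the limits of both options.

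1. **Shapes.** A sensitivity threshold that is uniform over normalized quadratic losses exists only for concentric dilations of a single ellipsoid around the whole noise trajectory. For a ball parametrized by its radius, the threshold is exactly $2$ (Theorem 1 and Corollary 1). We assume no smoothness, symmetry or nesting of the sets.
2. **Algorithms.** With stagewise balls, IRPC on a fixed time-varying linear-quadratic system can approximately simulate any Lipschitz self-map of a cube, with $\alpha$ arbitrarily small (Theorem 2). Every algorithm therefore needs exponentially many deployments, in the worst case, to improve on a simple accuracy bound by more than a constant factor (Theorem 3).

Sensitivity thresholds are a central subject of performative prediction. In [2], the authors show that retraining with an expected loss contracts when the analogue of $\alpha$ is below one. In [3], the authors prove PPAD-hardness and exponential query bounds when it slightly exceeds one. That is the closest lower bound to ours. With a worst-case loss, our query bound holds as $\alpha\to0$.

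Other robust iterations obtain contraction from additional structure. In [4], the worst-case expectation is assumed to reduce to a regularized expectation. In [5] and [6], Lipschitz dependence of a robustly constrained policy on the conformal radius is a hypothesis, justified through regularity of the optimizer. For min-max quadratic problems, we identify when such a bound holds uniformly.

Our proofs borrow several ideas. The positive result uses the eigenvalue shift for trust-region problems [7]. The converse leads to the Joachimsthal identity from billiards, which Arnold and Tabachnikov [8] showed to characterize ellipsoids among smooth strictly convex bodies. We derive this identity from the control problem and solve it without smoothness. The hardness of Brouwer fixed points is due to Hirsch, Papadimitriou and Vavasis [9], and in the Euclidean form needed here to Rubinstein [10]. Our contribution to that part is the simulation at vanishing sensitivity.

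## II. Problem Statement

As in [1], the dynamics are

$$x(t+1)=\hat f(t,x(t),u(t))+w(t),\qquad t=0,\dots,T-1,$$

where $\hat f$ is known and the law of $w(t)$ depends on $(t,x(t),u(t))$ in an unknown way. We write $w\in\mathbb R^N$ for the noise trajectory, $u$ for an open-loop control in a compact convex set $U$, and $L(w,u)$ for the loss. The symbol $|\cdot|$ denotes the Euclidean norm.

Calibration under $u$ returns a vector $Q(u)$ in a convex subset $\mathcal R$ of a Euclidean space. Each $r\in\mathcal R$ specifies a confidence set $K_r\subset\mathbb R^N$, assumed compact and convex with nonempty interior. Convexity of $K_r$ costs nothing for losses convex in $w$, since we may pass to the convex hull. Define

$$S(r)=\arg\min_{u\in U}\max_{w\in K_r}L(w,u),\qquad \mathcal A=S\circ Q .$$

The ideal iteration (I-IRPC) is $u_{i+1}=\mathcal A(u_i)$. Its fixed points are the *performatively stable controls*. In [1], the sets are the *stagewise balls*

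$$K_r=\{w:\ |w(t)|\le r_t\text{ for all }t\},\tag{1}$$

and $Q_t(u)$ is the $(1-p/T)$-quantile of $|w(t)|$, for a fixed $p\in(0,1)$.

**Definition 1 (Sensitivity).** The noise has *sensitivity* $\epsilon$ if the vector map $Q$ is $\epsilon$-Lipschitz. The smallest such constants satisfy $\epsilon\le(\sum_t\epsilon_t^2)^{1/2}\le\sqrt T\epsilon$.

**Definition 2 (Gain).** A *normalized quadratic problem* consists of a compact convex $U$, of any dimension, and a loss

$$L(w,u)=\tfrac12|u|^2+\tfrac12|Au+Gw+d|^2+b\cdot w,\qquad \|A\|,\|G\|\le1.\tag{2}$$

The *gain* $\Gamma\in[0,\infty]$ of the family $(K_r)$ is the supremum of $\operatorname{Lip}(S)$ over these problems.

Every loss (2) is $1$-strongly convex in $u$ and jointly $3$-smooth. A guarantee stated in terms of $\lambda$, $\beta$ and the sensitivity must therefore cover this whole class.

## III. Methods

We use two constructions. Both exploit ties between worst-case noises. A tie creates a kink in the robust objective, and a minimizer located at the kink must follow it as $r$ varies.

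### A. Scalar Test Problems

Let $h_r(\xi)=\max_{w\in K_r}\xi\cdot w$ be the support function. For a unit vector $a$ and a vector $b$, put

$$\Phi_r(z)=\max_{w\in K_r}\big\{\tfrac12(z+a\cdot w)^2+b\cdot w\big\}=\max_{s\in\mathbb R}\big\{h_r(sa+b)+sz-\tfrac12s^2\big\}.\tag{3}$$

Let $X_r(z)$ be the set of maximizing $s$. It consists of the numbers $z+a\cdot w$ for maximizing $w$, and each is a subgradient of $\Phi_r$ at $z$. Our test problems minimize $\frac12u^2+\Phi_r(Au+d)$ over a scalar $u$.

### B. A System That Simulates Lipschitz Maps

Fix $m\ge1$ and $\eta\in(0,\frac12]$. Set $T=3m$ and $M=2T/\eta$. The state is $(y,z)\in\mathbb R\times\mathbb R^m$, and the noise splits accordingly as $w=(\omega,\theta)$. The only free input is $u=u(0)\in[-\frac12,\frac12]^m$. Let

$$\mathsf a=\frac{(0,3,-2)}{\sqrt{13}},\qquad \mathsf d=\frac{(13,-2,-3)}{\sqrt{182}},\qquad \Sigma=\begin{pmatrix}1&0&0\\1&1&0\\1&1&1\end{pmatrix}.$$

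The unit vectors $\mathsf a,\mathsf d$ and the vector $\Sigma\mathbf 1=(1,2,3)$ are mutually orthogonal. Also $\|\Sigma\|\le\sqrt6$ and $\|\Sigma^{-1}\|\le2$.

The coordinate $z$ stores the input:

$$z(1)=Mu+\theta(0),\qquad z(t+1)=z(t)+\theta(t)\quad(t\ge1).$$

For $j=1,\dots,m$, write $v_j=z_j(3j-1)/M$ and let

$$\begin{aligned}y(3j-2)&=\omega(3j-3),\\ y(3j-1)&=y(3j-2)+\omega(3j-2),\\ y(3j)&=y(3j-1)+\mathsf a_3v_j+\omega(3j-1).\end{aligned}$$

We charge $\frac12|u|^2$ at time zero. At the three times of block $j$, we charge one half of

$$(y(3j-2)+\mathsf d_1)^2,\qquad (y(3j-1)+\mathsf a_2v_j+\mathsf d_2)^2,\qquad (y(3j)+\mathsf d_3)^2 .$$

These stage costs vary with time. The stage cost in [1] is written as time-invariant, but the theorems there involve it only through $L$. If $\omega^j\in\mathbb R^3$ collects the noises of block $j$, then

$$L=\tfrac12|u|^2+\tfrac12\sum_{j}|\Sigma\omega^j+(u_j+e_j)\mathsf a+\mathsf d|^2,\qquad e_j=\frac1M\sum_{t\le3j-2}\theta_j(t).\tag{4}$$

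By Cauchy–Schwarz, $|e|^2\le T|\theta|^2/M^2$. Hence $L$ has $\lambda=2$, and its full Hessian has norm at most $\beta=9$. On the set where every $|w(t)|\le2$, we have $|e_j|\le\frac12$ and

$$|\nabla_wL|\le\sqrt7\,(\sqrt{72}+\sqrt2)\sqrt m\le L_w:=30\sqrt m .$$

This set contains all confidence sets that we use for this system.

We next define the noise. Let $F$ be a $\Lambda$-Lipschitz self-map of $[-1,1]^m$, let $\Pi$ be the projection onto this cube, and let $0<\rho\le1/250$. Put $f=F(\Pi(u/\rho))$ and define the radii of block $j$ by

$$r^j=\mathbf 1+\Sigma^{-1}(2\rho\,\mathsf a-2\rho^2f_j\,\mathsf d).\tag{5}$$

Then $|r^j-\mathbf 1|\le5\rho\le0.02$. The true noise has $\theta=0$. Its coordinates $\omega(t)$ are independent centered Gaussians, scaled so that $|\omega(t)|$ has $(1-p/T)$-quantile $r_t$.

This law is causal, because $u=z(t)/M$ for $t\ge1$. By (5), it has sensitivity $4\rho\Lambda$. The robust problem still maximizes over the full balls (1), including the $\theta$ coordinates.

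## IV. Main Results

We first record two estimates. We then characterize the confidence sets with finite gain, and finally prove the lower bound for arbitrary algorithms.

### A. Preliminaries

**Lemma 1 (Test inequality).** *Suppose $\Gamma<\infty$. If $s\in X_r(z)$, $s'\in X_{r'}(z')$ and $|z-z'|\le|s-s'|$, then*

$$(z-z')(s-s')\ge-\Gamma^2|r-r'|^2 .$$

*Proof.* We may assume that the left side is negative. Set

$$A=\sqrt{-\frac{z-z'}{s-s'}}\le1,\qquad u=-As,\qquad u'=-As',\qquad d=z-Au .$$

Then $Au'+d=z'$. The function $v\mapsto\frac12v^2+\Phi_r(Av+d)$ has the subgradient $u+As=0$ at $u$, and the same holds for $r'$ at $u'$. Take $U$ to be an interval containing both points. This normalized problem has $S(r)=u$ and $S(r')=u'$, and $|u-u'|^2=-(z-z')(s-s')$. ∎

The second estimate is the standard perturbation bound for strongly convex problems. It sets the scale of our lower bound.

**Lemma 2 (Accuracy available without alignment).** *Consider stagewise balls with sensitivity $\epsilon>0$. Suppose $L$ is continuous, $\lambda$-strongly convex in $u$, and $L_w$-Lipschitz in $w$ on the union of the confidence sets. Put $D=2L_w\epsilon/\lambda$. Stable controls exist, and every stable control $u^*$ satisfies*

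$$|u_i-u^*|\le D\,\big(|u_0-u^*|/D\big)^{2^{-i}} .$$

*Proof.* The robust objectives at $r,r'\in Q(U)$ differ by at most $L_w|r-r'|$. Adding their quadratic growth inequalities gives $\lambda|S(r)-S(r')|^2\le2L_w|r-r'|$. Thus $\mathcal A$ is continuous and has a fixed point by Brouwer's theorem. The same inequality gives $|u_{i+1}-u^*|^2\le D|u_i-u^*|$. ∎

### B. Convergence without Alignment

**Theorem 1 (Only ellipsoids have finite gain).** *Suppose the sets $K_r$ are not all equal. Then $\Gamma<\infty$ if and only if*

$$K_r=c+R(r)E\qquad\text{for all }r\in\mathcal R,\tag{6}$$

*where $c$ is a point, $E$ is an origin-centered ellipsoid with longest semi-axis $1$, and $R>0$ is Lipschitz. In that case $\Gamma=\frac12\operatorname{Lip}(R)$.*

*Proof of sufficiency.* Write $E$ as the image of the unit ball under a matrix of norm one. Changing variables preserves the form (2) up to a constant, so we may assume that the sets are centered balls.

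Put $\gamma=\|G\|^2\le1$. If $\gamma=0$, then $S$ is constant. Otherwise, on the ball of radius $R$, consider

$$\tilde L=L+\tfrac\gamma2(R^2-|w|^2).$$

This function is concave in $w$, dominates $L$ on the ball, and equals $L$ on the sphere. It is affine along a top right singular vector of $G$, so its maximum is attained on the sphere. Hence $L$ and $\tilde L$ have the same robust objective.

Take a saddle point $(u,w)$ of $\tilde L$. Put $y=Au+Gw+d$ and $\nu=G^\top y+b-\gamma w$. Optimality of $w$ gives $\nu\cdot w=R|\nu|$. Let $\Delta$ denote differences between the saddle points for two radii $R$ and $R'$. Then

$$\Delta\nu\cdot\Delta w\ge(R-R')(|\nu|-|\nu'|)\ge-|\Delta R||\Delta\nu| .$$

Adding the two optimality conditions for $u$ gives $|\Delta u|^2\le-A\Delta u\cdot\Delta y$. Since $|\Delta y|^2\ge|G^\top\Delta y|^2/\gamma$ and $G^\top\Delta y=\Delta\nu+\gamma\Delta w$, we obtain

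$$\begin{aligned}|\Delta u|^2&\le-|\Delta y|^2+G^\top\Delta y\cdot\Delta w\\&\le-|\Delta\nu|^2/\gamma-\Delta\nu\cdot\Delta w\\&\le-|\Delta\nu|^2/\gamma+|\Delta R||\Delta\nu|\ \le\ \tfrac\gamma4|\Delta R|^2 .\end{aligned}$$

Therefore $\Gamma\le\frac12\operatorname{Lip}(R)$.

*Proof of necessity.* Assume $\Gamma<\infty$.

**Step 1: the function $h_r-h_{r'}$ is $2\Gamma|r-r'|$-Lipschitz.** Let both support functions be differentiable at $\xi$, with gradients $x\ne x'$. Put $\delta=|x'-x|$ and fix $0<\mu<\frac12$. In (3), take

$$a=(x'-x)/\delta,\qquad b=n\xi,\qquad z=0,\qquad z'=-\mu\delta .$$

As $n\to\infty$, the maximizing noises tend to $x$ and $x'$, so $s'-s\to(1-\mu)\delta>\mu\delta$. Lemma 1 gives $\mu(1-\mu)\delta^2\le\Gamma^2|r-r'|^2$. Letting $\mu\to\frac12$ yields $\delta\le2\Gamma|r-r'|$. This gradient bound holds almost everywhere, which proves the claim.

Now restrict $r$ to a segment of $\mathcal R$, parametrized by arclength. Since $h_r(0)=0$, each map $r\mapsto h_r(\xi)$ is Lipschitz. For almost every $r$, its derivative exists for all $\xi$ in a fixed countable dense set. The difference quotients are equi-Lipschitz in $\xi$, so they then converge locally uniformly to a Lipschitz, positively homogeneous function $\dot h$.

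Fix such an interior $r$. Write $h=h_r$ and $W(\xi)=h(\xi)+h(-\xi)$. The width function $W$ is a norm.

**Step 2: $\dot h(sa+b)$ is constant over $s\in X_r(z)$.** Let $\bar s=\max X_r(z)$. Fix $\sigma\in\{-1,1\}$ and $\mu>0$. For $\delta_j\downarrow0$, choose $s_j\in X_{r+\sigma\delta_j}(z+\mu\delta_j)$. Along a subsequence, $s_j\to s^*\in X_r(z)$.

For any $s\in X_r(z)$, compare $s_j$ with $s$ in both the perturbed and the unperturbed problem (3). Subtracting the two inequalities, dividing by $\delta_j$ and passing to the limit gives

$$\sigma\dot h(s^*a+b)+\mu s^*\ge\sigma\dot h(sa+b)+\mu s .$$

If $s^*<\bar s$, Lemma 1 would give $\mu\delta_j(\bar s-s_j)\le\Gamma^2\delta_j^2$ for large $j$, which is impossible. Thus $s^*=\bar s$. Letting $\mu\to0$ for both signs $\sigma$ proves the claim.

We will also use the following form of this statement.

> (C) Let $\ell(s)$ be an affine parametrization of a line. If a quadratic $P$ with positive leading coefficient satisfies $P\ge h\circ\ell$, then $\dot h\circ\ell$ is constant on the contact set $\{P=h\circ\ell\}$.

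To see this, reparametrize so that $\ell(s)=b+sa$ with $|a|=1$, and write $P=\frac\mu2s^2-zs+\text{const}$. By homogeneity, each contact point $s$ has $\mu s\in X_r(z)$ for the data $(a,\mu b)$.

**Step 3: $\dot h=\kappa W$ for a constant $\kappa$.** For a unit vector $a$, let $o=(h(a)-h(-a))/2$. With $b=0$ we have $X_r(-o)=\{\pm W(a)/2\}$. By Step 2, $\dot h$ is even.

For almost every unit $a$, the function $h$ is differentiable at $\pm a$ and $\dot h$ is differentiable at $a$. Fix such an $a$, put $x^\pm=\nabla h(\pm a)$, and take any $b$ orthogonal to $x^+-x^-=\nabla W(a)$.

Cut $K_r$ along the hyperplane $a\cdot w=o$, and maximize $\frac12(z+a\cdot w)^2+\tau b\cdot w$ over each closed half. At $\tau=0$, the two maxima differ by $W(a)(z+o)$ for $z$ near $-o$. By continuity, for small $\tau>0$ they are equal at some $z_\tau$, with $z_\tau\to-o$.

The corresponding maximizers $x^\pm_\tau$ are then global maximizers, and they tend to $x^\pm$. Put $s^\pm=z_\tau+a\cdot x_\tau^\pm$, so that $s^\pm\to\pm W(a)/2$. Equality of the maxima gives

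$$\tfrac12\big((s^+)^2-(s^-)^2\big)=-\tau b\cdot(x^+_\tau-x^-_\tau).$$

The right side divided by $\tau$ tends to zero, and hence so does $(s^++s^-)/\tau$. By Step 2 and evenness, $\dot h(s^+a+\tau b)=\dot h(-s^-a-\tau b)$. As $\dot h$ is Lipschitz,

$$\frac{\dot h(s^+a+\tau b)-\dot h(s^+a-\tau b)}{\tau}\longrightarrow0 .$$

By homogeneity, this says that $\nabla\dot h(a)\cdot b=0$. Thus $\nabla\dot h$ is parallel to $\nabla W$ almost everywhere, and Euler's identity shows that the factor is $\dot h/W$. The even, locally Lipschitz function $\dot h/W$ on $\mathbb R^N\setminus\{0\}$ therefore has zero gradient almost everywhere, so it is constant.

**Step 4: if $\kappa\ne0$, then $K_r$ is an ellipsoid.** Let $\mathcal D$ be the set of $\xi$ with $W(\xi)=1$ such that $h$ is differentiable at $\pm\xi$. It is dense in the unit sphere of $W$. We first prove the Joachimsthal identity

$$(\xi+\zeta)\cdot\big(\nabla h(\xi)-\nabla h(\zeta)\big)=0\qquad(\xi,\zeta\in\mathcal D).\tag{7}$$

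For $\xi\ne\zeta$, let $\ell$ be the line with $\ell(-1)=\xi$ and $\ell(1)=\zeta$, and put $\varphi=h\circ\ell$. The tangents of $\varphi$ at $-1$ and $1$ are $\ell(s)\cdot\nabla h(\xi)$ and $\ell(s)\cdot\nabla h(\zeta)$. Identity (7) says that they agree at $s=0$.

If $W\circ\ell=1$ on $[-1,1]$, then both of its convex summands are affine there, and the tangents coincide. Otherwise convexity gives $W\circ\ell<1$ on $(-1,1)$ and $W\circ\ell>1$ outside $[-1,1]$.

In this case, minimize $P(-1)+P(1)$ over polynomials $P\ge\varphi$ of degree at most two. Each such $P$ has positive leading coefficient, because $\varphi(s)+\varphi(-s)\to\infty$. A minimizer exists, since along a minimizing sequence $P(\pm1)$ are bounded and $\varphi(0)\le P(0)\le\frac12(P(-1)+P(1))$. Its contact set $Z$ is nonempty and compact. By (C) and Step 3, $W\circ\ell$ is constant on $Z$.

Suppose $Z\ne\{-1,1\}$. Then $Z$ lies inside $(-1,1)$, or lies outside $[-1,1]$, or is a single endpoint $\sigma$. Take $H(s)=1-s^2$, $s^2-1$ or $\sigma s$, respectively. In each case $H>0$ on $Z$ and $H(-1)+H(1)=0$. Since $P-\varphi$ grows quadratically, $P+\delta H-\varphi$ has a positive infimum for small $\delta>0$. Subtracting that infimum from $P+\delta H$ contradicts minimality.

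So $P$ is tangent to $\varphi$ at both $-1$ and $1$. The tangents of a parabola at these points meet at $s=0$, which proves (7).

Fix $\zeta\in\mathcal D$ and add (7) for $\zeta$ and for $-\zeta$. Using Euler's identity, we get

$$2h(\xi)=1+2c\cdot\xi\quad(\xi\in\mathcal D),\qquad c=\tfrac12\big(\nabla h(\zeta)+\nabla h(-\zeta)\big).$$

Hence $h(\xi)=\frac12W(\xi)+c\cdot\xi$ everywhere, and (7) becomes $\zeta\cdot\nabla W(\xi)=\xi\cdot\nabla W(\zeta)$. Letting $\zeta$ run through a basis contained in $\mathcal D$ shows that $\nabla W(\xi)=B\xi$ on $\mathcal D$, for a fixed matrix $B$. Then $\xi\cdot B\xi=1$ on $\mathcal D$. So $W^2$ is a positive definite quadratic form, and $K_r$ is an ellipsoid.

**Step 5: integration.** For almost every $r$ on the segment, $\partial_rh_r=\kappa(r)W_r$. It follows that the odd part of $h_r$ does not depend on $r$, and neither do the ratios $W_r(\xi)/W_r(\zeta)$. If the sets vary along the segment, then some $\kappa(r)$ is nonzero, and Step 4 shows that one of them is an ellipsoid. All the others are then its dilations about its center.

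Applying this to the segments issuing from one point of $\mathcal R$ gives (6). Finally, the support function of $E$ has Lipschitz constant one, so Step 1 gives $\operatorname{Lip}(R)\le2\Gamma$. ∎

**Corollary 1 (Exact sensitivity threshold).** *For a nonconstant family, put $\epsilon^*=2/\operatorname{Lip}(R)$ if (6) holds, and $\epsilon^*=0$ otherwise.*

- *If $\epsilon<\epsilon^*$, then I-IRPC converges linearly to a unique stable control, for every normalized quadratic problem and every $\epsilon$-Lipschitz $Q$.*
- *If $\epsilon>\epsilon^*$, then for some such problem and some such $Q$, I-IRPC has a cycle of length two.*

*Proof.* We have $\epsilon^*=1/\Gamma$, so $\mathcal A$ is a contraction in the first case. In the second, choose a problem and parameters with $|r-r'|<\epsilon|S(r)-S(r')|$. Let $Q$ project onto the segment $[S(r),S(r')]$ and then map it affinely, sending $S(r)$ to $r'$ and $S(r')$ to $r$. ∎

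A product of two or more convex bodies is never an ellipsoid, since its boundary contains segments. Thus, for $T\ge2$, every nonconstant stagewise family has threshold zero. This includes the stagewise ellipsoids suggested in [1]. Even a single ellipsoid has threshold zero if calibration may change its center or its shape.

### C. Simulation at Arbitrarily Small Sensitivity

In Corollary 1, the bad loss may depend on $\epsilon$, and $Q$ is specified only as a map. For stagewise balls, one system with causal Gaussian noise serves for every $\epsilon$.

**Theorem 2 (Simulation).** *Fix the system of Section III-B, which depends only on $m$ and $\eta$. For every $\Lambda$-Lipschitz self-map $F$ of $[-1,1]^m$ and every $0<\rho\le1/250$, the noise (5) has sensitivity $4\rho\Lambda$, and*

$$\big|\mathcal A(u)/\rho-F(\Pi(u/\rho))\big|\le\eta\qquad\text{for all }u\in U .$$

*Proof.* Fix $f\in[-1,1]^m$ and the radii (5). We must show that $|S(r)-\rho f|\le\eta\rho$.

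Consider block $j$, a number $|v|\le1$, and the eight vertices $V$ with $V_i=\pm r^j_i$. At $V=\pm r^j$, orthogonality gives

$$|\Sigma V+v\mathsf a+\mathsf d|^2=14+(v\pm2\rho)^2+(1\mp2\rho^2f_j)^2=2c_j+v^2\pm4\rho(v-\rho f_j),$$

where $2c_j=15+4\rho^2+4\rho^4f_j^2$. At the other six vertices, $|\Sigma V|\le1.02\sqrt6<2.5$. The same squared norm is then at most $6.25+5\sqrt2+1+v^2<15+v^2$. Therefore

$$\max_V\tfrac12|\Sigma V+v\mathsf a+\mathsf d|^2=c_j+\tfrac12v^2+2\rho|v-\rho f_j| .\tag{8}$$

Let $g$ be the robust objective at $r$. Restricting to $\theta=0$ in (4) shows that

$$g(u)\ge g_0(u):=\sum_jc_j+|u|^2+2\rho\|u-\rho f\|_1 .$$

Because $|f_j|\le1$, zero is a subgradient of $g_0$ at $\rho f$. Hence

$$g(u)\ge g_0(\rho f)+|u-\rho f|^2 .\tag{9}$$

We now bound $g(\rho f)$ from above. Given a feasible $(\omega,\theta)$, replace each $\omega(t)$ by an independent variable with values $\pm r_t$ and mean $\omega(t)$. Its variance is $r_t^2-\omega(t)^2\ge|\theta(t)|^2$. The columns of $\Sigma$ have norm at least one, so this replacement raises the expected value of (4) by at least $\frac12|\theta|^2\ge M^2|e|^2/(2T)$. Applying (8) with $v=\rho f_j+e_j$ gives

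$$\begin{aligned}L(w,\rho f)&\le g_0(\rho f)+\rho f\cdot e+2\rho\|e\|_1+\tfrac12|e|^2-\frac{M^2}{2T}|e|^2\\&\le g_0(\rho f)+3\rho\sqrt m\,|e|-\frac{M^2}{4T}|e|^2\\&\le g_0(\rho f)+\frac{9\rho^2mT}{M^2}\ =\ g_0(\rho f)+\tfrac34\eta^2\rho^2 .\end{aligned}$$

Since $g(S(r))\le g(\rho f)$, the claim follows from (9). ∎

For example, take $m=1$, $\eta=\frac12$ and $F(x)=\Pi(1-4x)$. This system has two states and three time steps. The algorithm of [1] starts at the nominal optimum $u_0=0$. Its iterates then alternate forever between $u\ge\rho/2$ and $u\le-\rho/2$, for every $0<\rho\le1/250$.

### D. A Lower Bound for Every Algorithm

A *deployment* chooses $u\in U$ and reveals the exact law of the resulting trajectory. A lower bound in this model also applies to methods that use any number of samples per deployment.

The next lemma is a form of the known Brouwer lower bound [9], [10]. We prove the precise version we need, using a cone over a path in the spirit of Lin and Sternfeld [11].

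**Lemma 3 (Hard fixed points).** *There are absolute constants $\Lambda\ge1$ and $c_0>0$ such that the following holds for large $m$. For every randomized algorithm making at most $e^{c_0m}$ evaluations, there is a $\Lambda$-Lipschitz self-map $F$ of $[-1,1]^m$ for which its output $x\in[-1,1]^m$ satisfies $|x-F(x)|>\sqrt m/100$ with probability at least $2/3$.*

*Proof.* Put $\tau=1/100$, $c_0=\tau^2/5$, $n=\lfloor e^{c_0m}\rfloor$ and $I=3n+3$. Let $\gamma:\mathbb R\to\mathbb R^{I+1}$ be the piecewise linear path through the basis vectors $\gamma(0),\dots,\gamma(I)$, constant outside $[0,I]$. On the cone $\mathcal C=\{t\gamma(s):t\ge0,\ 0\le s\le I\}$, define

$$\Psi(t\gamma(s))=\begin{cases}\mu\,\gamma(0),&t\le3/8,\\ \mu\,\gamma(s+\sigma(t)),&t\ge3/8.\end{cases}$$

Here $\mu=1-\min\{1,(s-2)_+\}\,(1-|8t-3|)_+$, and $\sigma(t)$ is $24t-15$ clipped to $[-3,3]$.

The two formulas agree at $t=3/8$. The resulting function is bounded, Lipschitz in $(s,t)$, and constant for $t\le1/4$. If $t\ge1/4$, then

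$$\min\{1,|s-s'|\}\le\|\gamma(s)-\gamma(s')\|_1\le8\|t\gamma(s)-t'\gamma(s')\|_1 .$$

Since $t=\|t\gamma(s)\|_1$, it follows that $\Psi$ is Lipschitz in $\ell_1$ with an absolute constant.

If $q=t\gamma(s)$ with $s\le I-3$, then

$$\|\Psi(q)-q\|_1\ge1/4.\tag{10}$$

Indeed, if $\mu=1$ and $t\le3/4$, the two norms differ by at least $1/4$. In every other case, $t\ge1/4$ and the two supports are disjoint.

For $y\ge0$, put $\pi(y)_i=(y_i-\max_{|j-i|\ge2}y_j)_+$. This map takes values in $\mathcal C$ and fixes $\mathcal C$. Its values have at most two nonzero entries, so $\|\pi(y)-\pi(y')\|_1\le8\|y-y'\|_\infty$.

Draw $v_0,\dots,v_I$ independently and uniformly from $\{\pm1\}^m$, and set

$$y_i(x)=(x\cdot v_i/m-\tau)_+,\qquad q(x)=\pi(y(x)),\qquad F(x)=\sum_i\Psi(q(x))_i\,v_i .$$

Then $F$ maps the cube into itself and has an absolute Lipschitz constant.

Suppose $|v_i\cdot v_j|\le\tau m$ for all $i\ne j$, and suppose $|x-F(x)|\le\tau\sqrt m$. Then $\|y(x)-\Psi(q(x))\|_\infty\le3\tau$. Applying $\pi$ gives $\|q(x)-\Psi(q(x))\|_1\le24\tau<1/4$. By (10), $y_i(x)>0$ for some $i>I-3$.

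Now run the algorithm against an oracle that answers query $j$ after setting $y_i=0$ for $i>3j-3$. This answer depends only on the query and on $v_0,\dots,v_{3j}$. Hence query $j$ is independent of the $v_i$ with $i>3j-3$. Count the output as query $n+1$.

By Hoeffding's inequality and a union bound, with probability $1-O(I^2e^{-\tau^2m/2})\to1$, all the suppressed $y_i$ are already zero and all the inner product bounds hold. On this event the run agrees with the true run. Its output has $y_i=0$ for every $i>I-3$, so it fails. Averaging over the $v_i$ gives a fixed $F$. ∎

**Theorem 3 (Exponentially many deployments).** *There is an absolute constant $c>0$ with the following property. Let $m$ be large, and fix the system of Section III-B with $T=3m$, $\eta=1/200$ and stagewise balls. Let $0<\epsilon\le1/100$ and $D=2L_w\epsilon/\lambda=30\sqrt m\,\epsilon$. For every randomized algorithm that knows the system and uses at most $e^{cT}$ deployments, there is a causal centered Gaussian noise law of sensitivity $\epsilon$ such that, with probability at least $2/3$, the output $\hat u\in U$ satisfies*

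$$|\hat u-\mathcal A(\hat u)|>cD\qquad\text{and}\qquad|\hat u-u^*|>cD\ \text{ for every stable control }u^* .$$

*Proof.* Take $\Lambda$ from Lemma 3 and use the noise (5) with $\rho=\epsilon/(4\Lambda)$. Each deployment can be simulated with one evaluation of $F$. Put $\hat x=\Pi(\hat u/\rho)$ and $\delta=\sqrt m/(200(1+\Lambda))$.

If $|\hat u-\mathcal A(\hat u)|\le\delta\rho$, then Theorem 2 and the nonexpansiveness of $\Pi$ give $|\hat x-F(\hat x)|\le\delta+\eta$.

If $|\hat u-u^*|\le\delta\rho$ for a stable $u^*$, then $x^*=\Pi(u^*/\rho)$ satisfies $|x^*-F(x^*)|\le\eta$. Hence $|\hat x-F(\hat x)|\le(1+\Lambda)\delta+\eta$.

Both bounds are at most $\sqrt m/100$. By Lemma 3, for some $F$, neither case occurs with probability at least $2/3$. Finally, $\delta\rho=D/(24000\Lambda(1+\Lambda))$, so any sufficiently small $c$ works. ∎

In these instances $\alpha\le\frac92\sqrt T\epsilon$, which tends to zero with $\epsilon$ while the system stays fixed.

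To sum up, Lemma 2 shows that I-IRPC reaches error $2D$ in a number of deployments doubly logarithmic in $\operatorname{diam}(U)/D$. Theorem 3 shows that error $cD$ can cost any algorithm exponentially many. Theorem 1 identifies the only confidence sets for which a sensitivity condition alone gives convergence for all normalized quadratic losses.

## V. Conclusion

For stagewise balls, the alignment assumption of [1] cannot be replaced by a smaller sensitivity bound, and no algorithm avoids the obstruction with subexponentially many deployments. For quadratic losses, it can be dropped by calibrating only the radius of one ellipsoid around the whole noise trajectory, and no other nonconstant family has a uniform guarantee. These are worst-case statements about open-loop control, and they leave room for convergence on particular systems with other shapes. We leave open the corresponding characterization for feedback policies.
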